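# Error-Triggered Gaussian Kernel Interpolation of a Univariate Drift Without Forgetting Is Zeno-Free Exactly on Quasianalytic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered learning controllers add a training point to a Gaussian process model when the model becomes too inaccurate. Umlauft and Hirche proposed triggering on the measured model error, in order to drop the assumption that the drift lies in the reproducing kernel Hilbert space. This article determines how far that assumption can be relaxed for a drift and a model that depend only on the first state. We consider feedback linearization with known input gain, noise-free data that are never deleted, and a squared exponential kernel whose lengthscale is bounded below. For nonzero initial filtered error, the loop is free of Zeno behavior on a Denjoy–Carleman smoothness class if and only if the class is quasianalytic. Every other such class contains a drift that defeats all triggering rules. For systems of order at least two and references that cross a given interval at positive speed, no finite set of sampling times gives a peak tracking error below $c/(1+k_c)$, where $k_c$ is the feedback gain. For regular classes and small tolerances, we also bound the worst-case number of samples from both sides by Bang degrees. For analytic drifts this number is exponential in the ratio of the distance traveled to the radius of analyticity, whereas a sliding window makes it at most linear.

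## I. Introduction

Gaussian process (GP) models allow a controller to learn unknown dynamics while it runs. When the model is updated by an event trigger, two properties are needed. The model error must remain small enough for a Lyapunov function to decrease, and the events must not accumulate in finite time. Such an accumulation is called Zeno behavior.

Umlauft and Hirche [1] study both properties for feedback linearization with the squared exponential (SE) kernel. Their main trigger uses the posterior variance and requires the drift to lie in the reproducing kernel Hilbert space (RKHS) of the kernel. This space is very small: its elements are entire and vanish at infinity, so it does not contain the drift of a pendulum. They therefore also propose a trigger based on the measured model error. Corollary 3 of [1] states that this trigger gives asymptotic stability and a positive minimum inter-event time for every bounded differentiable drift.

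The statement is plausible, because each noise-free sample resets the model error at the current state to zero. However, the controller then moves on and evaluates the model outside its data. Old samples can make this extrapolation error grow quickly. The resulting samples are closer together, which makes later extrapolation worse still. We determine exactly when this process can run away.

### A. Related work

The scheme of [1] has been extended to safe forgetting [2], computational delays [3], [4] and barrier constraints [5]. Vanishing tracking errors under episodic learning are obtained in [6]. These works rely on error bounds for a well-specified GP model, and where they delete data, the purpose is to save computation. In event-triggered control, it is known that disturbances can destroy the separation of events when a relative threshold approaches zero [7]. The Zeno behavior found here occurs while the threshold stays bounded away from zero.

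The closest mathematical results concern Gaussian kernel interpolation outside the RKHS. Platte and Driscoll [8] and Platte [9] show that it has a Runge phenomenon, which suitable node distributions avoid. Yarotsky [10] proves convergence on arbitrary nodes for functions that are analytic in a sufficiently large neighborhood of the interval. He also shows that expected improvement optimization can fail for smooth functions [11]. Karvonen and Oates [12] quantify the overconfidence and ill-conditioning of the kernel. Limits on stable approximation and extrapolation from prescribed nodes are given in [13]–[15].

These results do not decide our question. An event trigger chooses its nodes according to the function, and each interpolant needs to be accurate only until the next sample. A lower bound must therefore cover all increasing node sequences, including those designed with full knowledge of the drift.

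Our answer involves the sum that Bang [16] used to count zeros of smooth functions. Nazarov, Sodin and Volberg [17] named the associated index the Bang degree. We use the error formula of [10], a contour representation in the spirit of [9], and the interpolation argument for propagation of smallness in [17]. Series whose poles approach the real axis, which we also use, are a classical source of examples in the theory of quasianalytic functions.

### B. Contribution and structure

We assume a known input gain, noise-free data and a lengthscale bounded below. The drift and the kernel depend only on the first state, which is no restriction for first-order systems. If all data are retained, the following results hold.

1. For nonzero initial filtered error, the error trigger is Zeno-free on a Denjoy–Carleman class exactly when the class is quasianalytic (Theorems 1 and 2). In particular, [1, Corollary 3] fails for some infinitely differentiable drifts.
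2. Every non-quasianalytic class contains a drift for which no other trigger helps. For order at least two and references that cross a given interval at positive speed, the peak tracking error is at least $c/(1+k_c)$ for every finite set of sampling times (Theorem 2).
3. For regular classes and small tolerances, the worst-case number of samples on a monotone pass lies between two Bang degrees whose length parameters differ by a constant factor. The lower bound assumes that the smaller degree is at least about $2\log(1/\varepsilon)$, where $\varepsilon$ is the tolerance (Theorem 3).

Zeno behavior also occurs when the kernel acts on the full state, for a specially constructed reference (Corollary 2). For the univariate kernel, a sliding window removes it (Proposition 3).

Section II formulates the problem, and Section III provides two interpolation estimates. Section IV excludes Zeno behavior for quasianalytic drifts. Section V proves the lower bounds and treats forgetting. An example follows in Section VI.

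### C. Notation

Bold symbols denote vectors and $\|\cdot\|$ is the Euclidean norm. Euler's number is $\mathrm e$, the imaginary unit is $\mathrm i$, and logarithms are natural. For a finite set $X\subset\mathbb R$, we write $|X|$ for its cardinality and $\omega_X(z)=\prod_{\zeta\in X}(z-\zeta)$. Derivatives of Lipschitz functions are understood almost everywhere.

## II. Problem Formulation

Consider the system of order $n\ge1$
$$\dot x_1=x_2,\quad\dots,\quad \dot x_{n-1}=x_n,\quad \dot x_n=f(x_1)+g(\boldsymbol x)u. \tag{1}$$

**Assumption 1.** The function $g$ is known, continuous and positive. The drift $f:\mathbb R\to\mathbb R$ is bounded and continuously differentiable. The state and the value $f(x_1(t))$ can be measured without noise.

**Assumption 2.** The reference $x_d$ and its first $n-1$ derivatives are bounded, and $x_d^{(n-1)}$ is Lipschitz continuous.

The tracking error $\boldsymbol e$ has components $e_i=x_i-x_d^{(i-1)}$. The filtered error is $r=e_n+\sum_{i<n}\lambda_ie_i$, where $z^{n-1}+\lambda_{n-1}z^{n-2}+\dots+\lambda_1$ is Hurwitz. For update times $0=t_0\le t_1<t_2<\cdots$ and a gain $k_c>0$, the control law of [1] is
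$$u=\frac1{g(\boldsymbol x)}\Big(-\hat f_\kappa(x_1)-k_cr-\sum_{i<n}\lambda_ie_{i+1}+x_d^{(n)}\Big),\qquad t\in[t_\kappa,t_{\kappa+1}). \tag{2}$$
It gives
$$\dot r=-k_cr+\Delta,\qquad \Delta(t)=f(x_1(t))-\hat f_\kappa(x_1(t)). \tag{3}$$
By the Hurwitz property, there is $C_\lambda\ge1$ such that
$$|r|\le C_\lambda\|\boldsymbol e\|,\qquad \|\boldsymbol e(t)\|\le C_\lambda\Big(\|\boldsymbol e(0)\|+\sup_{[0,t]}|r|\Big), \tag{4}$$
and $\boldsymbol e$ decays exponentially if $r$ does.

The model is the noise-free GP posterior mean for zero prior mean and the SE kernel with lengthscale $l$. For training inputs $X$, this is the unique function $I_Xf$ in the span of $\exp(-(\,\cdot-\zeta)^2/(2l^2))$, $\zeta\in X$, that agrees with $f$ on $X$. We set $I_\emptyset f=0$. For $n\ge2$, this is the kernel of [1] with infinite lengthscales in $x_2,\dots,x_n$, as suggested in [1, Sec. III-C] for states on which the drift does not depend.

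**Assumption 3.** All data are retained, so $X_0=\emptyset$, $X_\kappa=X_{\kappa-1}\cup\{x_1(t_\kappa)\}$ and $\hat f_\kappa=I_{X_\kappa}f$. At each update the lengthscale may be chosen anew in $[\underline l,\infty)$, where $\underline l>0$ is fixed.

Assumptions 1–3 are in force unless stated otherwise. For $\theta\in(0,1]$, the *error trigger* is
$$t_{\kappa+1}=\inf\big\{t\ge t_\kappa:\ |f(x_1(t))-\hat f_\kappa(x_1(t))|\ge\theta k_c|r(t)|\big\}. \tag{5}$$
The rule in [1, Corollary 3] has $\theta=1$. Let $t_\infty=\lim t_\kappa$, with $t_\infty=\infty$ if there are finitely many events. The solution is *Zeno* if $t_\infty<\infty$. If $r(0)=0$, the condition in (5) holds at $t=0$ regardless of the model, so we exclude this case when using (5).

**Lemma 1.** Under (5) with $r(0)\ne0$, every event adds a new training input. On $[0,t_\infty)$ we have $|\Delta|\le\theta k_c|r|$ and
$$|r(0)|\,\mathrm e^{-2k_ct}\le|r(t)|\le|r(0)|\,\mathrm e^{-(1-\theta)k_ct}. \tag{6}$$

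*Proof.* Between events, the error dynamics are linear with a bounded, locally Lipschitz perturbation. The solution therefore exists and is unique. The bound on $\Delta$ follows from (5), and inserting it into (3) gives (6). At an event, $r\ne0$, so the old model has nonzero error at the sampled point and that point is new. After the update the error is zero, so the next event is strictly later. ∎

To measure smoothness, let $\rho=(\rho_p)_{p\ge1}$ be a nonincreasing sequence in $(0,1]$, and define
$$\mathcal F_\rho=\big\{f\in C^\infty(\mathbb R):\ |f|\le1,\ \ |f^{(p)}|\le p!\,\rho_p^{-p}\ \text{ for all }p\ge1\big\}. \tag{7}$$
The Denjoy–Carleman class $\mathcal C_\rho$ consists of all $f$ such that $f/A\in\mathcal F_{\rho/A}$ for some $A\ge1$. A constant sequence gives functions analytic in a strip, and $\rho_p=p^{1-\sigma}$ gives the Gevrey class of order $\sigma>1$.

A class is *quasianalytic* if each of its members is determined by its Taylor series at one point. By the Denjoy–Carleman theorem [18, Sec. 1.3], this holds for $\mathcal C_\rho$ if and only if
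$$\sum_{p=1}^\infty\frac{\rho_p}{p}=\infty. \tag{8}$$
Our proofs use only condition (8).

## III. Gaussian Process Interpolation Outside the RKHS

Let $\gamma(z)=\exp(z^2/(2l^2))$ and $J_Xh=\gamma\,I_X(h/\gamma)$. Then $J_Xh$ is the interpolant of $h$ on $X$ from the span of $\exp(\zeta z/l^2)$, $\zeta\in X$.

### A. Error bound for smooth drifts

We use the following consequence of [10, Theorem 1 and Lemma 3]. If $|X|=N\ge1$, $X\cup\{\xi\}\subset[0,R]$ and $f\in C^N([0,R])$, then
$$|f(\xi)-I_Xf(\xi)|\le \mathrm e^{R^2/l^2}\,\frac{|\omega_X(\xi)|}{N!}\,\max_{[0,R]}\Big|\prod_{\zeta\in X}\Big(\frac{d}{dz}-\frac{\zeta}{l^2}\Big)(\gamma f)\Big|. \tag{9}$$

**Lemma 2.** Let $f\in\mathcal F_\rho$ and $|X|=N\ge1$, and let $X\cup\{\xi\}$ lie in an interval of length $R$. Then
$$|f(\xi)-I_Xf(\xi)|\le(C_R/\rho_N)^N\,|\omega_X(\xi)|, \tag{10}$$
where $C_R=2(1+R/\underline l^2)\exp(2(R+1)^2/\underline l^2)$.

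*Proof.* By translation, assume that the interval is $[0,R]$. Cauchy's estimate on discs of radius one gives $|\gamma^{(p)}|\le p!\,\gamma(R+1)$ there. For $p\le N$ we have $|f^{(p)}|\le p!\,\rho_N^{-N}$, so the Leibniz rule gives
$$|(\gamma f)^{(p)}|\le(p+1)!\,\gamma(R+1)\,\rho_N^{-N}.$$
The maximum in (9) is therefore at most $(1+R/l^2)^N(N+1)!\,\gamma(R+1)\rho_N^{-N}$. The claim follows from $N+1\le2^N$. ∎

### B. Error caused by a pole

Write $h_s(z)=1/(z-s)$. Polynomial interpolation of $h_s$ has the error $\omega_Xh_s/\omega_X(s)$. The next lemma gives the corresponding identity for $J_X$. It contains a correction term whose size is subexponential in $N$, uniformly over all node sets.

**Lemma 3.** Let $X\subset[-1,1]$, $|X|=N$, $|s|\le10$ and $s\notin[-1,1]$. Then
$$h_s-J_Xh_s=\frac{\omega_X}{\omega_X(s)}\,(h_s+G_s), \tag{11}$$
where $G_s(z)$ is entire in $z$ and polynomial in $s$. Moreover, $|G_s(z)|\le\exp(C\sqrt N)$ for $|z|\le10$, with $C$ depending only on $\underline l$.

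*Proof.* For $N=0$, take $G_s=0$. Otherwise write $X=\{\zeta_1,\dots,\zeta_N\}$, $\omega=\omega_X$ and
$$P(z)=\frac{\omega(z)-\omega(s)}{z-s}=\sum_{j=1}^N\ \prod_{i<j}(z-\zeta_i)\prod_{i>j}(s-\zeta_i).$$
Since $h_s+P/\omega(s)=\omega h_s/\omega(s)$ vanishes on $X$, we have $J_Xh_s=-J_XP/\omega(s)$. Thus (11) holds with the entire function $G_s=(J_XP-P)/\omega$.

Consider the Hilbert space of entire functions $H=\sum_pH_pz^p$ with norm $\|H\|_*^2=\sum_pp!\,l^{2p}|H_p|^2$. Its reproducing kernel is $\exp(z\bar w/l^2)$, so $J_X$ is an orthogonal projection in it. Hence
$$|\omega(z)G_s(z)|\le\|P\|_*\exp\big(|z|^2/(2l^2)\big).$$
On polynomials of degree less than $i$, multiplication by $z$ has norm at most $l\sqrt i$. Also $|\zeta_i|\le1$ and $|s-\zeta_i|\le11$. It follows that
$$\|P\|_*\le N\prod_{i=1}^N(l\sqrt i+11)\le N\,l^N\sqrt{N!}\ \mathrm e^{22\sqrt N/l}\le2N^{5/4}(l\sqrt N)^N\mathrm e^{-N/2+22\sqrt N/l}.$$
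On the circle $|z|=l\sqrt N+10$ we have $|\omega(z)|\ge(l\sqrt N)^N$, and therefore
$$|G_s(z)|\le2N^{5/4}\exp\big(32\sqrt N/l+50/l^2\big).$$
The maximum principle extends this bound to $|z|\le10$. ∎

## IV. Error-Triggered Model Update for Quasianalytic Drifts

By Lemma 2, an event can occur only when the current position is far from the earlier samples on average. Each event therefore advances the mean of the sample positions, measured along the path.

**Proposition 1.** Let $f\in\mathcal F_\rho$, $\varepsilon\in(0,1)$ and $q=\lceil\log(1/\varepsilon)\rceil$. Suppose that distinct points $\xi_1,\dots,\xi_{N+1}$ satisfy $\sum_i|\xi_{i+1}-\xi_i|\le L$ and
$$|f(\xi_{p+1})-I_{\{\xi_1,\dots,\xi_p\}}f(\xi_{p+1})|\ge\varepsilon,\qquad p=1,\dots,N.$$
Then
$$\sum_{p=q}^N\frac{\rho_p}{p}\le6\,C_LL. \tag{12}$$

*Proof.* Let $\tau_p=\sum_{i<p}|\xi_{i+1}-\xi_i|$ and $\bar\tau_p=(\tau_1+\dots+\tau_p)/p$. For $q\le p\le N$, Lemma 2 and the inequality of arithmetic and geometric means give
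$$\mathrm e^{-1}\le\varepsilon^{1/p}\le\frac{C_L}{\rho_p}\prod_{i\le p}(\tau_{p+1}-\tau_i)^{1/p}\le\frac{C_L}{\rho_p}(\tau_{p+1}-\bar\tau_p).$$
Consequently,
$$\bar\tau_{p+1}-\bar\tau_p=\frac{\tau_{p+1}-\bar\tau_p}{p+1}\ge\frac{\rho_p}{6\,C_L\,p}.$$
All the means lie in $[0,L]$, so summing over $p$ proves (12). ∎

**Theorem 1.** Suppose that (8) holds and $f\in\mathcal C_\rho$. For every reference, every $k_c>0$ and every initial state with $r(0)\ne0$, the closed loop (1), (2), (5) is not Zeno. If $\theta<1$, the tracking error converges to zero exponentially.

*Proof.* Suppose that $t_\infty<\infty$. By (4) and (6), $\boldsymbol e$ is bounded on $[0,t_\infty)$. The velocity $\dot x_1=\dot x_d+\dot e_1$ is also bounded, because $\dot e_1=e_2$ if $n\ge2$, and $|\dot e_1|=|\dot r|\le2k_c|r(0)|$ if $n=1$. Hence $x_1$ travels a finite distance before $t_\infty$.

At every event, the old model has error at least $\theta k_c|r(0)|\mathrm e^{-2k_ct_\infty}>0$. Choose $A$ with $f/A\in\mathcal F_{\rho/A}$. Proposition 1 then applies to $f/A$ for every $N$, with fixed $\varepsilon$ and $L$. This contradicts (8), so $t_\infty=\infty$. Convergence for $\theta<1$ follows from (6). ∎

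## V. Limits for Arbitrary Triggering Rules

### A. Construction of the drift

Call $\rho$ *regular* if $\sqrt p\,\rho_p$ is nondecreasing. Let $\rho$ be regular and $L\in(0,1]$. Fix once and for all an integer $K$ with
$$\sum_{i=1}^K\frac1{i+1}\ge192. \tag{13}$$
Choose an integer $b_0\ge1$ and $B\in\{b_0,b_0+1,\dots,\infty\}$ such that
$$4K\sum_{b=b_0}^B\rho_{2^b}\le L. \tag{14}$$

The numbers $m=2^b$ in this sum are called *levels*. Starting at the origin, we place adjacent half-open *cells* from left to right. For each level $m$, in increasing order, there are $K$ cells of length $4\rho_m$. By (14), they all lie in $[0,L]$. Write cell $j$ as $[a_j,a_j+4y_j)$ and its level as $m_j$, so that $y_j=\rho_{m_j}$. Define
$$f_*(z)=\frac1{2(1+z^2)}+\frac1K\sum_j\mathrm e^{-m_j}\frac{y_j^2}{(z-a_j)^2+y_j^2}. \tag{15}$$
The poles of these terms are $\pm\mathrm i$, the points $s_j=a_j+\mathrm iy_j$, and their conjugates. All lie in the closed unit disc.

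**Lemma 4.** The function $f_*$ belongs to $\mathcal F_\rho$.

*Proof.* On the real line, the $j$th fraction in the sum equals $y_j\operatorname{Im}h_{s_j}$, so its $p$th derivative is bounded by $p!\,y_j^{-p}$. If $p\ge m_j$, then $y_j^{-p}\le\rho_p^{-p}$. If $1\le p<m_j$, regularity gives
$$y_j^{-p}\le\rho_p^{-p}(m_j/p)^{p/2}\le\rho_p^{-p}\,\mathrm e^{m_j/4}.$$
The series may therefore be differentiated termwise, and
$$|f_*^{(p)}|\le p!\,\rho_p^{-p}\Big(\frac12+\sum_{b\ge1}\mathrm e^{-3\cdot2^b/4}\Big)\le p!\,\rho_p^{-p}.$$
The same sum shows $|f_*|\le1$. ∎

We consider drifts of the form
$$f=f_0+\alpha f_*, \tag{16}$$
where $\alpha\in\mathbb R\setminus\{0\}$ and $f_0$ is an entire function that is real and bounded on $\mathbb R$.

### B. Growth of the sampling density

We first describe a monotone motion without reference to time. A *pass* is a finite set $Z\subset[-1,1]$ of sample positions, together with a lengthscale of at least $\underline l$ for each of the sets $Z\cap[-1,\xi]$. Its running model error is
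$$E(\xi)=f(\xi)-I_{Z\cap[-1,\xi]}f(\xi).$$
Its *defect* $D$ is the supremum of $\int_J|E|$ over compact intervals $J\subset[0,L]$ that contain neither a point of $Z$ nor a zero of $E$. On such an interval, $E$ has constant sign and so accumulates in (3).

In this subsection, $C$ denotes positive constants that depend only on $f_0$, $\alpha$, $\underline l$ and $\rho_1$, and that may change from line to line. They do not depend on $Z$, $b_0$ or $B$.

The next lemma shows that a sparsely sampled cell causes a defect, and that each earlier sample increases the lower bound on it.

**Lemma 5.** There is $m^*\ge2$, depending only on $f_0,\alpha,\underline l,\rho_1$, with the following property. If cell $j$ has level $m\ge m^*$ and contains fewer than $m$ points of a pass $Z$, then
$$D\ge\exp(\Gamma_j/2-8m),\qquad\text{where}\quad \Gamma_j=\sum_{\zeta\in Z,\ \zeta<a_j}\frac{y_j}{a_j+4y_j-\zeta}. \tag{17}$$

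*Proof.* Write $a=a_j$, $y=y_j$ and $\Gamma=\Gamma_j$. Regularity gives $1/y\le C\sqrt m$.

*Step 1: An interval without samples.* For $\tau\in[a+2y,a+3y]$, let
$$W(\tau)=\sum_{\zeta\in Z\cap[a,\tau)}\log\frac{4y}{\tau-\zeta}\ \ge0.$$
Each sample contributes at most $\int_0^y\log(4y/w)\,dw<2.4y$ to the integral of $W$ over this range. Hence $W>5m$ on a set of measure at most $0.48y$.

Put $h=y/(2m)$. The set of $\tau$ for which $[\tau,\tau+h]$ meets $Z$ has measure at most $mh=y/2$. We can therefore choose $\tau$ such that $W(\tau)\le5m$ and $U=[\tau,\tau+h]$ contains no sample.

On $U$, the model has a fixed lengthscale and the fixed training set $X=Z\cap[-1,\tau)$. Write $N=|X|$ and $\omega=\omega_X$, and let $\xi\in U$. For $\zeta\in X$ with $\zeta\ge a$, we have $|s_j-\zeta|\le4y$. For $\zeta=a-d$ with $d>0$, we have
$$\log\frac{\xi-\zeta}{|s_j-\zeta|}\ge\log\frac{d+2y}{d+y}\ge\frac{y}{d+4y}.$$
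Combining the two groups of samples gives
$$\frac{\omega(\xi)}{|\omega(s_j)|}\ge\exp(\Gamma-5m),\qquad\xi\in U. \tag{18}$$

All further losses will be of the form $\exp(C\Lambda)$, where $\Lambda=(\sqrt N+\log^2m)\log m$. Each term of $\Gamma$ is at least $y/2$, so $N\le m+2\Gamma/y$ and $\sqrt N\le\sqrt m+Cm^{1/4}\sqrt\Gamma$. Moreover,
$$Cm^{1/4}\sqrt\Gamma\,\log m\le\Gamma/4+C^2\sqrt m\,\log^2m.$$
Thus, for any fixed constant $C$, a sufficiently large $m^*$ ensures
$$C\Lambda\le\Gamma/4+m/2. \tag{19}$$

*Step 2: Representation of the error.* Expand $\alpha f_*=\sum_sc_sh_s$ in partial fractions. Then $|c_{\pm\mathrm i}|=|\alpha|/4$, and $|c_s|=|\alpha|y_i\mathrm e^{-m_i}/(2K)$ for $s\in\{s_i,\bar s_i\}$. On $[-1,1]$,
$$\gamma f=\sum_s\gamma(s)c_sh_s+F_0,\qquad F_0(z)=\gamma(z)f_0(z)+\sum_sc_s\frac{\gamma(z)-\gamma(s)}{z-s}.$$
The function $F_0$ is entire and bounded by $C$ on $|z|\le10$. Also $1/C\le|\gamma|\le C$ on the unit disc.

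Cauchy's formula for $F_0$ gives $\gamma f=\int h_s\,d\mu(s)$, with absolute convergence on $[-1,1]$. Here $\mu$ consists of the atoms $\mu_s=\gamma(s)c_s$ and a measure of total variation at most $C$ on the circle $|s|=10$. Since $J_X$ uses finitely many function values, it commutes with the integral. Lemma 3 yields
$$\gamma E=\omega\int(h_s+G_s)\frac{d\mu(s)}{\omega(s)}=\omega\,(\Psi_1+\Psi_2)\qquad\text{on }U. \tag{20}$$
Here $\Psi_2$ collects the poles of cells of level at least $16m$. The term $\Psi_1$ collects the circle and the set $S$ of all other poles, including $\pm\mathrm i$.

Every pole in $\Psi_2$ has real part to the right of $U$, so $|\omega(s)|\ge\omega(\xi)$ for $\xi\in U$. Using $|h_s(\xi)|\le1/|\operatorname{Im}s|$ and summing over these poles, we obtain
$$|\omega\Psi_2/\gamma|\le\exp(C\Lambda-16m)\qquad\text{on }U. \tag{21}$$

*Step 3: The remaining terms cannot cancel throughout $U$.* We have $|S|\le C\log m$. Distinct points of $S$ are at distance at least $\rho_{8m}\ge1/(C\sqrt m)$. Define
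$$A=\max_{s\in S}\Big|\frac{\mu_s}{\omega(s)}\Big|,\qquad\Phi(z)=\frac{\Psi_1(z)}{A}\prod_{s\in S}(z-s).$$
The function $\Phi$ is holomorphic on $|z|<10$.

The pole at $\mathrm i$ gives $A\ge2^{-N}/C$, whereas $|\omega(s)|\ge9^N$ on $|s|=10$. The part of $\mu/\omega$ on that circle therefore has total variation at most $CA$. Hence, on $|z|=9$,
$$|\Phi(z)|\le10^{|S|}\,(|S|+C)\,\big(1+\mathrm e^{C\sqrt N}\big).$$
At a pole $s^*$ that attains $A$,
$$|\Phi(s^*)|=\prod_{s\in S\setminus\{s^*\}}|s^*-s|\ge(C\sqrt m)^{-|S|}.$$
Lemma 6 in the Appendix thus applies with $M=C(\sqrt N+\log^2m)$. Since $\log(1/h)\le C\log m$, it provides a compact interval $J\subset U$ of length at least $\mathrm e^{-C\Lambda}$ on which $|\Phi|\ge\mathrm e^{-C\Lambda}$.

*Step 4: The defect.* On $J$ we have $|\Psi_1|\ge A\,2^{-|S|}|\Phi|$. Furthermore, $A\ge|\mu_{s_j}/\omega(s_j)|$ and $|\mu_{s_j}|\ge\mathrm e^{-m}/(C\sqrt m)$. By (18) and (19),
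$$|\omega\Psi_1/\gamma|\ge\exp(\Gamma-6m-C\Lambda)\ge\exp(3\Gamma/4-6.5m)\qquad\text{on }J.$$
The bound (21) is at most $\exp(\Gamma/4-15.5m)$, which is less than half of this. By (20), $E$ therefore has no zero on $J$. The length of $J$ is at least $\exp(-\Gamma/4-m/2)$, so
$$\int_J|E|\ge\tfrac12\exp(\Gamma/2-7m)\ge\exp(\Gamma/2-8m).\qquad∎$$

A small defect forces many samples at one level. Those samples then force twice as many at the next level.

**Proposition 2.** Let $\underline m\ge m^*$ be a level. If a pass has $D<\mathrm e^{-8\underline m}$, then every cell of level $m\ge\underline m$ contains at least $m$ samples.

*Proof.* For cells of level $\underline m$, this follows from Lemma 5 and $\Gamma_j\ge0$. We continue by induction from left to right.

Let cell $j$ have level $m>\underline m$. Its $K$ predecessors have level $m$ or $m/2$. Each contains at least $m/2$ samples and, by regularity, has length at most $4\sqrt2\,y_j<6y_j$. A sample $\zeta$ in the $i$th predecessor therefore satisfies $a_j+4y_j-\zeta\le6(i+1)y_j$. By (13),
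$$\Gamma_j\ge\frac m{12}\sum_{i=1}^K\frac1{i+1}\ge16m.$$
If cell $j$ contained fewer than $m$ samples, Lemma 5 would give $D\ge1$, a contradiction. ∎

### C. Tracking error and Zeno behavior

We now return to the closed loop, with a reference that crosses $[0,L]$.

**Assumption 4.** There are $T,v>0$ such that $-1<x_d(0)<0$, $L<x_d(T)<1$, and $\dot x_d\ge v$ on $[0,T]$.

**Theorem 2.** Suppose that $\sum_p\rho_p/p<\infty$, where $\rho$ need not be regular, and let $L\in(0,1)$. There is $f_*\in\mathcal F_\rho$, depending only on $\rho$ and $L$, with the following property. For every drift (16), under Assumptions 1–4, there is $\varepsilon_0>0$, independent of $k_c$ and $\theta$, such that:

(a) If $n\ge2$, then for every $k_c>0$, every initial state and every finite set of update times in $[0,T]$,
$$\max_{0\le t\le T}\|\boldsymbol e(t)\|\ge\frac{\varepsilon_0}{1+k_c}. \tag{22}$$

(b) If $n\ge1$, $r(0)\ne0$ and $\|\boldsymbol e(0)\|\le\varepsilon_0/(1+k_c)$, then the error trigger (5) is Zeno with $t_\infty\le T$.

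*Proof.* We first reduce to a regular sequence. Put $\tilde\rho_p=\max_{i\le p}\rho_i\sqrt{i/p}$. This sequence is regular and satisfies $\rho_p\le\tilde\rho_p\le1$, so $\mathcal F_{\tilde\rho}\subset\mathcal F_\rho$. It is nonincreasing because $\tilde\rho_{p+1}=\max\{\tilde\rho_p\sqrt{p/(p+1)},\,\rho_{p+1}\}$. By Cauchy condensation,
$$\sum_{b\ge0}\tilde\rho_{2^b}\le\sum_{b\ge0}\sum_{c=0}^b2^{(c+1-b)/2}\rho_{2^c}\le5\sum_{c\ge0}\rho_{2^c}<\infty.$$
Hence (14) holds for $\tilde\rho$ with $B=\infty$ and a sufficiently large $b_0$. Let $f_*$ be the resulting function (15).

Fix a level $\underline m\ge m^*$. A pass is finite, whereas there are now infinitely many cells. Proposition 2 therefore shows that
$$D\ge d_0:=\mathrm e^{-8\underline m}\qquad\text{for every pass}. \tag{23}$$

Let $V=\sup|\dot x_d|+v/2$ and
$$\varepsilon_1=\min\Big\{1+x_d(0),\ -x_d(0),\ x_d(T)-L,\ 1-x_d(T),\ \frac v2,\ \frac{d_0}{VC_\lambda(2+T)}\Big\}.$$
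We claim that no solution with finitely many updates on $[0,T]$ satisfies both
$$\delta:=\max_{[0,T]}\|\boldsymbol e\|<\frac{\varepsilon_1}{1+k_c}\qquad\text{and}\qquad|\dot e_1|\le\frac v2\ \text{ on }[0,T]. \tag{24}$$
Suppose that (24) holds. Then $v/2\le\dot x_1\le V$, and $x_1$ crosses $[0,L]$ while remaining in $[-1,1]$. The sampled positions form a pass with $\Delta(t)=E(x_1(t))$. Let $J=x_1([t',t''])$ be an interval admitted in the definition of $D$. Since $E$ has constant sign on $J$, equation (3) gives
$$\int_J|E|\le V\Big|\int_{t'}^{t''}\Delta\,dt\Big|=V\Big|r(t'')-r(t')+k_c\int_{t'}^{t''}r\,dt\Big|\le VC_\lambda(2+T)(1+k_c)\,\delta.$$
Thus $D<d_0$, which contradicts (23) and proves the claim.

Set $\varepsilon_0=\varepsilon_1/(4C_\lambda^2)$. If $n\ge2$, then $\dot e_1=e_2$, so the first condition in (24) implies the second. This proves (a).

For (b), suppose that $t_\infty>T$. By (4) and (6),
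$$\delta\le2C_\lambda^2\|\boldsymbol e(0)\|\le\frac{\varepsilon_1}{2(1+k_c)}.$$
For $n\ge2$ this implies (24). For $n=1$ we also have $|\dot e_1|\le2k_c|r(0)|\le2\varepsilon_0\le v/2$, so (24) holds again. Both cases contradict the claim. ∎

**Remark 1.** Without learning, that is, with $\hat f=0$, the initial error $\boldsymbol e(0)=\boldsymbol 0$ gives $\|\boldsymbol e\|\le C_\lambda\sup|f|/k_c$. For $k_c\ge1$, part (a) says that learning improves on this bound by at most a constant factor. It covers periodic sampling at any rate, every non-Zeno trigger, and schedules computed with knowledge of $f$.

**Corollary 1.** Fix $n\ge1$, $k_c>0$ and $\theta\in(0,1]$. The closed loop (1), (2), (5) is non-Zeno for all $f\in\mathcal C_\rho$, all references and all initial states with $r(0)\ne0$ if and only if $\mathcal C_\rho$ is quasianalytic.

*Proof.* Combine Theorem 1 with Theorem 2(b) for $f=f_*$. ∎

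Zeno behavior persists when the kernel acts on the whole state, provided that the reference may be chosen accordingly.

**Corollary 2.** Let $n\ge2$ and let $f$ be as in Theorem 2. Replace the model by the SE interpolant on $\mathbb R^n$ at all sampled states, with any fixed lengthscales $l_1,\dots,l_n\in(0,\infty)$. For every $k_c>0$ and $\theta\in(0,1]$, there are a reference satisfying Assumption 2 and an initial state with $r(0)\ne0$ for which the error trigger is Zeno.

*Proof.* Consider the line $\boldsymbol p(t)=(t,1,0,\dots,0)\in\mathbb R^n$. If all samples lie on this line, the restriction of the model to it is the univariate interpolant with lengthscale $l_1$.

Take $\underline l=l_1$ in (23). Solve the scalar equations (3) and (5) with $x_1(t)=t$ and $0<k_c|r(0)|<d_0$. As in Lemma 1, $|\Delta|\le k_c|r(0)|$. Finitely many events on $[0,1]$ would give a pass with $D<d_0$. Hence $t_\infty\le1$.

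The function $r$ is Lipschitz and extends to $[0,t_\infty]$. Let $e_1$ be a solution of
$$e_1^{(n-1)}+\lambda_{n-1}e_1^{(n-2)}+\dots+\lambda_1e_1=r,$$
and put $x_d(t)=t-e_1(t)$. Then $x_d^{(n-1)}$ is Lipschitz on $[0,t_\infty]$, and $x_d$ extends to a reference satisfying Assumption 2. By construction, $\boldsymbol x=\boldsymbol p$ solves the closed loop on $[0,t_\infty)$ with the same events. ∎

### D. Quantifying the number of samples

Call a pass *$\varepsilon$-accurate* if $|E|\le\varepsilon$ on $[0,L]$. The worst-case number of samples for the best schedule is
$$N^*(L,\varepsilon)=\sup_{f\in\mathcal F_\rho}\ \inf\{|Z|:\ Z\text{ is an }\varepsilon\text{-accurate pass for }f\}.$$
With $q=\lceil\log(1/\varepsilon)\rceil$, define
$$\mathfrak n(L,\varepsilon)=\sup\Big\{N:\ \sum_{p=q}^N\frac{\rho_p}{p}\le L\Big\}.$$
This is the analogue of the Bang degree of [17] for the normalization (7). Both quantities may be infinite.

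**Theorem 3.** Let $L\in(0,1]$ and $\varepsilon\in(0,1)$, and let $C_1$ be the constant of Lemma 2 for $R=1$. Then
$$N^*(L,\varepsilon)\le\mathfrak n(6C_1L,\varepsilon)+1, \tag{25}$$
and sampling whenever the model error reaches $\varepsilon$ meets this bound.

Conversely, let $\rho$ be regular. There is $\varepsilon^*>0$, depending only on $\underline l$ and $\rho_1$, such that for $\varepsilon\le\varepsilon^*$,
$$N^*(L,\varepsilon)\ge\mathfrak n\Big(\frac{L}{400K},\varepsilon\Big) \tag{26}$$
whenever the right-hand side is at least $2q$.

*Proof.* Start at the origin without data, and sample whenever the error is at least $\varepsilon$. If this rule takes $N+1$ samples in $[0,L]$, Proposition 1 gives $N\le\mathfrak n(6C_1L,\varepsilon)$. This proves (25).

For (26), take any integer $N\ge2q$ with $\Sigma:=\sum_{p=q}^N\rho_p/p\le L/(400K)$. Let $b_0$ be the largest integer with $8\cdot2^{b_0}<\log(1/\varepsilon)$, and let $B=\lfloor\log_2N\rfloor$. For sufficiently small $\varepsilon$, we have $2^{b_0}\ge\max\{m^*,q/32\}$, where $m^*$ corresponds to $f_0=0$ and $\alpha=1$.

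We verify (14). For every even $m$, monotonicity gives
$$\rho_m\le2\sum_{m/2<p\le m}\frac{\rho_p}{p}.$$
The levels $m\ge2q$ therefore contribute at most $2\Sigma$ to the sum in (14). There are at most six levels in $[q/32,2q)$, and each satisfies $\rho_m\le8\rho_{2q}\le16\Sigma$. The left-hand side of (14) is thus at most $392K\Sigma\le L$.

Every $\varepsilon$-accurate pass for the resulting $f_*\in\mathcal F_\rho$ has $D\le\varepsilon<\exp(-8\cdot2^{b_0})$. By Proposition 2, the cells of the last level contain at least $K2^B\ge N$ samples. ∎

For an analytic class $\rho_p\equiv\varrho$, comparison with an integral gives
$$\lfloor(q-1)\mathrm e^{L/\varrho}\rfloor\le\mathfrak n(L,\varepsilon)\le q\,\mathrm e^{L/\varrho}.$$
Hence, for sufficiently large $L/\varrho$ and $\varepsilon\le\varepsilon^*$,
$$N^*(L,\varepsilon)=\log(1/\varepsilon)\,\exp\big(\Theta(L/\varrho)\big), \tag{27}$$
with implied constants that depend only on $\underline l$.

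### E. Forgetting strategies

Deleting old data removes both the Zeno behavior and the exponential factor in (27). The convergence statement below is the analogue of [1, Corollaries 5 and 6] for the error trigger.

**Proposition 3.** Let $\rho$ be arbitrary, and modify Assumption 3 so that only the $\bar N\ge1$ most recent samples are retained.

(a) The conclusions of Theorem 1 hold for every $f\in\mathcal C_\rho$, without condition (8).

(b) Let $f\in\mathcal F_\rho$, $L\le1$ and $\bar N=q=\lceil\log(1/\varepsilon)\rceil$. During a monotone motion across $[0,L]$, sampling whenever the error reaches $\varepsilon$ takes at most $q\,(1+\mathrm eC_1L/\rho_q)$ samples.

*Proof.* Suppose that the motion stays in an interval of length $R$, and that an event occurs with a full window and error at least $\varepsilon$. For $f\in\mathcal F_\rho$, Lemma 2 shows that the distance traveled since the oldest retained sample is at least $\rho_{\bar N}\varepsilon^{1/\bar N}/C_R$. For $\bar N=q$ and $R=1$, this is at least $\rho_q/(\mathrm eC_1)$, which proves (b).

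For (a), the bounds of Lemma 1 remain valid because the newest sample is retained. If $t_\infty<\infty$, then as in Theorem 1 the path has finite length and the threshold is bounded away from zero. After rescaling $f$, the distance bound above permits only finitely many events, a contradiction. Convergence follows from (6). ∎

### F. Discussion

For $n=1$ and $\theta=1$, Theorem 2(b) applies directly to the algorithm of [1, Corollary 3] and contradicts its claim about inter-event times. Corollary 2 does the same at every higher order, with a reference whose $n$th derivative is bounded but jumps at the events. The drift $f_*$ is outside the RKHS, so these examples do not contradict [1, Theorem 3].

In [1], forgetting saves computation at the expected price of more events. Outside the RKHS this trade-off can reverse. For analytic classes, a window reduces the worst-case number of measurements from (27) to $O(\log(1/\varepsilon)\,L/\varrho)$. For non-quasianalytic classes and small $\varepsilon$, it reduces that number from infinite to finite.

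The results have three limitations. First, the constants are not optimized. The integer $K$ in (13) is of order $\mathrm e^{192}$, so the construction locates the smoothness threshold but gives no practical value of $\varepsilon_0$. Second, we treat exact interpolation, and we do not cover noise regularization or lengthscales that tend to zero. Third, Theorem 1 and the bound (22) are proved for the univariate kernel. Whether quasianalyticity excludes Zeno behavior for multivariate kernels remains open.

## VI. Illustration

Consider the perturbed pendulum
$$\dot x_1=x_2,\qquad\dot x_2=1-\sin x_1+\alpha f_*(x_1)+u,\qquad x_d(t)=\sin(t-1/2).$$
Construct $f_*$ from $\rho_p=p^{-1/2}$, $L=1/4$ and $B=\infty$. The perturbation is infinitely differentiable, of Gevrey order $3/2$. Assumption 4 holds with $T=1$ and $v=\cos(1/2)$. Take $\theta<1$ and $r(0)\ne0$.

For $\alpha=0$, the drift is analytic but lies outside the RKHS. Theorem 1 gives exponential tracking, with finitely many events in every bounded time interval.

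For every $\alpha\ne0$, however small, Theorem 2 gives infinitely many events by time $1$ whenever the initial error is sufficiently small. No other finite schedule that retains all data can beat (22).

If the same controller keeps only its latest sample, Proposition 3 restores exponential tracking without Zeno behavior for every $\alpha$.

## VII. Conclusion

For noise-free SE interpolation of a univariate drift, with all data retained and the lengthscale bounded below, quasianalyticity is the exact condition on a Denjoy–Carleman class under which the error trigger is Zeno-free. Beyond this condition, systems of order at least two can have a tracking error that no sampling schedule removes. For analytic classes, the worst-case number of samples is exponential in the ratio of distance to radius of analyticity. A sliding window avoids both effects, so forgetting can be necessary for control performance even when computation is unlimited.

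## Appendix: Propagation of Smallness

The following estimate is standard in kind; compare [17, Sec. 4]. We prove the version needed in Lemma 5.

**Lemma 6.** Let $M\ge1$ and let $\Phi$ be holomorphic on $|z|<10$. Suppose that $|\Phi|\le\mathrm e^M$ on $|z|=9$ and that $|\Phi(s^*)|\ge\mathrm e^{-M}$ for some $|s^*|\le1$. Then every compact interval $U\subset[-1,1]$ of length $h\in(0,1]$ contains a compact interval of length $\eta$ on which $|\Phi|\ge\eta$, where
$$\eta=\tfrac14\,\mathrm e^{-2M}\Big(\frac h{4\mathrm e}\Big)^{3M}.$$

*Proof.* Put $d=\lceil2M\rceil\le3M$. Let $Q$ be the polynomial of degree at most $d$ that interpolates $\Phi$ at $d+1$ equally spaced points $z_0,\dots,z_d$ of $U$, including its endpoints. Hermite's remainder formula on $|z|=9$ gives
$$|\Phi(s^*)-Q(s^*)|\le\tfrac98\,4^{-d-1}\mathrm e^M\le\tfrac12\mathrm e^{-M}.$$
Lagrange's formula then gives
$$\tfrac12\mathrm e^{-M}\le|Q(s^*)|\le\max_i|\Phi(z_i)|\sum_{i=0}^d\frac{(2d/h)^d}{i!\,(d-i)!}\le\Big(\frac{4\mathrm e}{h}\Big)^d\max_i|\Phi(z_i)|.$$
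Thus $|\Phi(z_i)|\ge2\mathrm e^M\eta$ for some $i$. Cauchy's estimate gives $|\Phi'|\le\mathrm e^M$ on $[-1,1]$, so $|\Phi|\ge\eta$ at all points of $U$ within distance $\eta$ of $z_i$. Since $\eta\le h/2$, these points contain an interval of length $\eta$. ∎
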